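# A SHORT PROOF FOR FEEDBACK-SAFE GREEDY RETRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In performative submodular maximization, the chosen set changes the distribution on which it is scored. *Performative Submodular Decision Making* shows that a sample-based greedy retraining rule, with high probability, improves the objective at each accepted update and stops only at a $(1-1/e)$-approximation, up to an explicit additive error. We give a shorter proof for the same algorithm, hypotheses and constants. Each possible greedy run receives one score. The run that occurs always has a nonnegative score, while any fixed run with a poor outcome has a negative expected score. Hoeffding's inequality then rules out the poor runs. The argument never shows that a marginal gain is estimated accurately or that an individual greedy choice is nearly optimal.

## 1 INTRODUCTION

A set chosen for its diminishing-returns utility may, once deployed, alter the data that determine this utility. Anonymous (2027), hereafter PSDM, models this by

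$$\max_{S\in\mathcal I}F(S),\qquad F(S):=\mathbb E_{\xi\sim\mathcal D(S)}[f(S,\xi)].$$

Its end-to-end result, which we take as its main theorem, is the finite-sample safety and quality guarantee for repeated greedy (PSDM, Theorem 6.2).

The main obstacle is that greedy draws a new batch in every round, so a run is not an exact greedy run on any one empirical objective. PSDM therefore treats it as an inexact run on the population objective. It conditions on earlier rounds, controls every estimated marginal gain, converts each empirical maximizer into an approximate true maximizer, and solves a recurrence with errors.

This note avoids those four steps. Its contributions are as follows.

- **One score per greedy run.** Each round is *exactly* greedy for its own batch. We add up the resulting inequalities before using any probability. The sum need not telescope, but for a fixed run its expectation does (Section 5.1).
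- **The main theorem at full strength.** The finite-sample guarantee follows with Hoeffding's inequality as the only imported result. No lemma of PSDM is used (Section 5.2).
- **The companion guarantees.** For completeness, we also prove the other two theorems of PSDM (Sections 4 and 5.1). Their short arguments are the known ones, except that Kantorovich–Rubinstein duality is replaced by the definition of the Wasserstein distance.

## 2 RELATED WORK

**Performative optimization.** The model, algorithm and theorem statements below are due to PSDM. Performative stability and its comparison with optimality under Wasserstein sensitivity come from Perdomo et al. (2020). Inequality (2) below is an instance of the performative confidence bounds of Jagadeesan et al. (2022). Our treatment of the acceptance test follows PSDM.

**Greedy with inexact marginal gains.** Goundan & Schulz (2007) and Streeter & Golovin (2008) analyze greedy under multiplicative and additive errors, respectively. Schwartzman (2024) studies greedy with a new mini-batch in each round and, in his sampling model, obtains batch sizes with a better dependence on the budget than PSDM's. Like PSDM, he first establishes an approximate marginal-gain oracle and then propagates its errors.

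**Exact greedy and sample averages.** The one-step inequality (6) and the geometric weights in (3) come from the classical analysis of Nemhauser et al. (1978). Chakrabarty & Cote (2023) present that analysis as a weighted average of dual solutions. If all rounds share one batch, one can apply the classical guarantee to the sample average and take a union bound over feasible sets; see Karimi et al. (2017, Proposition 3).

The shared-batch argument is the closest in spirit to ours, but it does not cover PSDM's algorithm. The score (3) makes it work with fresh batches. We are not aware of an earlier use of this device. Table 1 compares the two proofs of the main theorem.

Table 1: Ingredients of the two proofs.

| Ingredient | PSDM | This note |
|---|---|---|
| Quantity concentrated in greedy | Every marginal gain in every round | One score per fixed run |
| Conditioning within a greedy run | Every round | None |
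| Transfer from empirical to true maximizer | Every round | None |
| Combining the rounds | Recurrence with errors | Telescoping identity |
| Distribution shift | Duality | Definition of $W_1$ |

## 3 PRELIMINARIES

**Problem statement.** Let $V$ have $n$ elements, and let $\mathcal I\subseteq 2^V$ be the feasible family. For $1\le k\le n$, put $\mathcal I_k:=\{S\subseteq V:|S|\le k\}$. Write $\Delta_vh(S):=h(S\cup\{v\})-h(S)$. For each state $\xi$ in a metric space $(\Omega,d_\Omega)$, the function $h=f(\cdot,\xi)$ vanishes at $\emptyset$, is monotone, and is submodular: $\Delta_vh(A)\ge\Delta_vh(B)$ for $A\subseteq B$ and $v\notin B$. These conditions are linear in $h$, so they pass to averages. All expectations of $f$ are assumed finite. Define

$$G(S;T):=\mathbb E_{\xi\sim\mathcal D(T)}[f(S,\xi)],\qquad \Delta_{\mathcal I}:=\max_{S,T\in\mathcal I}|S\triangle T|,\qquad c:=1-1/e.$$

Thus $F(S)=G(S;S)$. Fix a maximizer $S^*$ of $F$ on $\mathcal I$, and let $\mathrm{OPT}:=F(S^*)$.

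**Sample-based greedy.** Given a deployment $T$, draw $k$ independent batches, each of $N_{\rm gr}$ independent samples from $\mathcal D(T)$. Let $g_j(S)$ be the average of $f(S,\xi)$ over batch $j$. Starting at $S_0=\emptyset$, form $S_j$ by adding to $S_{j-1}$ an element $v\notin S_{j-1}$ that maximizes $\Delta_vg_j(S_{j-1})$, with ties broken arbitrarily. The output is $\widehat{\mathcal A}_{\rm gr}(T):=S_k$. *Exact greedy* uses $G(\cdot;T)$ in place of every $g_j$.

**Hoeffding's inequality.** If $X$ is a sum of $r$ independent random variables with values in $[-M,M]$, where $M>0$, then for all $x>0$ (Hoeffding, 1963, Theorem 2),

$$\Pr(X-\mathbb EX\ge x)\le\exp\!\Big(-\frac{x^2}{2rM^2}\Big).\tag{1}$$

## 4 SENSITIVITY AND STABILITY-TO-OPTIMALITY

Two assumptions limit how much value $S^*$ can lose under another deployment. The proof for this section is in Appendix A.

**Assumption 4.1** (Sensitivity of the distribution). For some $\lambda\ge0$ and all $S,T\in\mathcal I$, we have $W_1(\mathcal D(S),\mathcal D(T))\le\lambda|S\triangle T|$. Here $W_1$ is the infimum of $\mathbb E\,d_\Omega(\xi,\xi')$ over couplings $(\xi,\xi')$ of the two laws.

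**Assumption 4.2** (Sensitivity of the utility). For some $L_\xi\ge0$ and all $S\in\mathcal I$, the map $f(S,\cdot)$ is $L_\xi$-Lipschitz.

Set $\rho:=L_\xi\lambda$. For $\alpha\in(0,1]$ and $\varepsilon\ge0$, call $T\in\mathcal I$ *$(\alpha,\varepsilon)$-stable* if $F(T)\ge\alpha\max_{S\in\mathcal I}G(S;T)-\varepsilon$.

**Theorem 4.1** (Stability implies near-optimality; PSDM, Theorem 5.1). *Under Assumptions 4.1 and 4.2, every $T\in\mathcal I$ satisfies*

$$G(S^*;T)\ge\mathrm{OPT}-\rho\Delta_{\mathcal I}.\tag{2}$$

*In particular, if $T$ is $(\alpha,\varepsilon)$-stable, then $F(T)\ge\alpha\,\mathrm{OPT}-\alpha\rho\Delta_{\mathcal I}-\varepsilon$.*

## 5 GREEDY RESPONSES AND CERTIFIED RETRAINING

From now on $\mathcal I=\mathcal I_k$. Fix a margin $\tau\ge0$, integers $K,N\ge1$, and $\delta_{\rm gr},\delta_{\rm cert}\in(0,1)$. When $0\le f\le M$, the error terms of PSDM are

$$\eta_{\rm gr}:=2kM\sqrt{\frac{\log(2Kkn/\delta_{\rm gr})}{2N_{\rm gr}}},\qquad \varepsilon_N:=M\sqrt{\frac{2\log(2K/\delta_{\rm cert})}{N}}.$$

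The proofs for this section are in Appendix B.

### 5.1 ONE SCORE PER GREEDY RUN

A *chain* is a sequence $\mathbf A=(A_0,\dots,A_k)$ that starts at $\emptyset$ and gains one element at each step. There are at most $n^k$ chains. Put $\beta:=1-1/k$, with $0^0=1$. Given a comparison set $O\in\mathcal I_k$, the *score* of a chain is

$$Z(\mathbf A):=\sum_{j=1}^k\beta^{k-j}\Big[g_j(A_j)-\beta\,g_j(A_{j-1})-\tfrac1k\,g_j(O)\Big].\tag{3}$$

Greedy makes each bracket nonnegative. The weights make the intermediate sets of a fixed chain cancel in expectation. These two facts give the following bound.

**Lemma 5.1** (Poor runs are unlikely). *Let $0\le f\le M$, and fix $T,O\in\mathcal I_k$. The response $R=\widehat{\mathcal A}_{\rm gr}(T)$ satisfies*

$$\Pr\big(G(R;T)<c\,G(O;T)-\eta_{\rm gr}\big)\le\Big(\frac{\delta_{\rm gr}}{2Kk}\Big)^k\le\frac{\delta_{\rm gr}}K.$$

Without sampling, the same computation gives the terminal guarantee for exact greedy.

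**Proposition 5.2** (Exact responses; PSDM, Theorem 6.1). *Let $R$ be the exact greedy response to $T\in\mathcal I_k$, and suppose $G(R;T)-F(T)\le\tau$. Then $T$ is $(c,\tau)$-stable. Under Assumptions 4.1 and 4.2, $F(T)\ge c\,\mathrm{OPT}-2kcL_\xi\lambda-\tau$.*

### 5.2 FEEDBACK-SAFE RETRAINING

A *certificate* is a function $C\ge0$ such that $F(R)\ge G(R;T)-C(R,T)$ for all $R,T\in\mathcal I_k$.

> **Algorithm 1** (Feedback-safe repeated greedy; PSDM)
>
> Start from $T_0\in\mathcal I_k$. For $t=0,\dots,K-1$:
>
> 1. Using fresh batches, set $R_t:=\widehat{\mathcal A}_{\rm gr}(T_t)$. Put $C_t:=C(R_t,T_t)$.
> 2. Let $\widehat q_t$ be the average of $f(R_t,\xi)-f(T_t,\xi)$ over $N$ further independent samples from $\mathcal D(T_t)$.
> 3. If $\widehat q_t>C_t+\tau+\varepsilon_N$, accept and set $T_{t+1}:=R_t$. Otherwise reject, stop, and output $T_t$.
>
> If nothing is rejected, output $T_K$.

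**Theorem 5.3** (Main theorem; PSDM, Theorem 6.2). *Let $0\le f\le M$, and let $C$ be a certificate.*

*(a) With probability at least $1-\delta_{\rm cert}$, every accepted update satisfies $F(T_{t+1})>F(T_t)+\tau$.*

*(b) Under Assumptions 4.1 and 4.2, with probability at least $1-\delta_{\rm gr}-\delta_{\rm cert}$, a rejection at any $t<K$ implies*

$$F(T_t)\ge c\,\mathrm{OPT}-\Gamma_t,\qquad \Gamma_t:=c\rho\Delta_{\mathcal I_k}+\eta_{\rm gr}+C_t+\tau+2\varepsilon_N.$$

**Remark 5.4.** The proof gives slightly more than PSDM states. By the first bound of Lemma 5.1, part (b) holds with probability at least $1-K(\delta_{\rm gr}/(2Kk))^k-\delta_{\rm cert}$, with $\Gamma_t$ unchanged.

## 6 CONCLUSION

The finite-sample guarantee for feedback-safe retraining needs no analysis of inexact greedy steps. It is enough to sum the exact inequalities that greedy satisfies on its own batches and apply a tail bound to that sum.

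The simplification concerns the sampled greedy response, which is the longest part of the original proof. The limitations of the theorem remain: it requires a valid certificate, a monotone utility and a cardinality constraint, and its quality bound applies upon rejection.

## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The appendix proves every result from the stated assumptions and inequality (1). There are no experiments.

## REFERENCES

Anonymous. Performative submodular decision making. Under review at ICLR, 2027.

Deeparnab Chakrabarty and Luc Cote. A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808, 2023.

Pranava R. Goundan and Andreas S. Schulz. Revisiting the greedy approach to submodular set function maximization. *Optimization Online*, 2007.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

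Meena Jagadeesan, Tijana Zrnic, and Celestine Mendler-Dünner. Regret minimization with performative feedback. arXiv:2202.00628, 2022.

Mohammad Reza Karimi, Mario Lucic, Hamed Hassani, and Andreas Krause. Stochastic submodular maximization: The case of coverage functions. arXiv:1711.01566, 2017.

George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

Juan C. Perdomo, Tijana Zrnic, Celestine Mendler-Dünner, and Moritz Hardt. Performative prediction. In *International Conference on Machine Learning*, pp. 7599–7609, 2020.

Gregory Schwartzman. Mini-batch submodular maximization. arXiv:2401.12478, 2024.

Matthew Streeter and Daniel Golovin. An online algorithm for maximizing submodular functions. In *Advances in Neural Information Processing Systems*, pp. 1577–1584, 2008.

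# APPENDIX

## A PROOF FOR SECTION 4

**Proof of Theorem 4.1.** For any finite-cost coupling $(\xi,\xi')$ of $\mathcal D(S^*)$ and $\mathcal D(T)$,

$$\mathrm{OPT}-G(S^*;T)=\mathbb E[f(S^*,\xi)-f(S^*,\xi')]\le L_\xi\,\mathbb E\,d_\Omega(\xi,\xi').$$

The infimum of the right side is at most $\rho\Delta_{\mathcal I}$, which proves (2). For a stable $T$, substitute (2) into $F(T)\ge\alpha G(S^*;T)-\varepsilon$. □

## B PROOFS FOR SECTION 5

### B.1 GREEDY RESPONSES

**Proof of Lemma 5.1.** Call a chain *poor* if $G(A_k;T)<c\,G(O;T)-\eta_{\rm gr}$. This property does not depend on the samples.

*A poor chain rarely has a nonnegative score.* Fix a chain $\mathbf A$. Since $\mathbb Eg_j=G(\cdot;T)$ for every $j$ and $G(\emptyset;T)=0$, the expectation of (3) telescopes:

$$\mathbb EZ(\mathbf A)=G(A_k;T)-(1-\beta^k)\,G(O;T)\le G(A_k;T)-c\,G(O;T).\tag{4}$$

Here we used $\frac1k\sum_{j=1}^k\beta^{k-j}=1-\beta^k\ge c$.

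The variable $N_{\rm gr}Z(\mathbf A)$ is a sum of $kN_{\rm gr}$ independent terms, one per sample. Each lies in $[-M,M]$, because $0\le f\le M$, $\beta+1/k=1$ and $0\le\beta^{k-j}\le1$. If $\mathbf A$ is poor, then $\mathbb EZ(\mathbf A)<-\eta_{\rm gr}$, so (1) gives

$$\Pr(Z(\mathbf A)\ge0)\le\exp\!\Big(-\frac{N_{\rm gr}\eta_{\rm gr}^2}{2kM^2}\Big)=\Big(\frac{\delta_{\rm gr}}{2Kkn}\Big)^k.\tag{5}$$

*The greedy chain always has a nonnegative score.* Each $g_j$ is monotone and submodular, and $|O|\le k$. By the choice of $S_j$,

$$g_j(O)-g_j(S_{j-1})\le\sum_{v\in O\setminus S_{j-1}}\Delta_vg_j(S_{j-1})\le k\big(g_j(S_j)-g_j(S_{j-1})\big).\tag{6}$$

The first inequality follows by adding the elements of $O\setminus S_{j-1}$ to $S_{j-1}$ one at a time. After division by $k$, (6) says that the $j$th bracket in (3) is nonnegative along the greedy chain.

Thus greedy can follow a poor chain only if some poor chain has a nonnegative score. Summing (5) over at most $n^k$ poor chains proves the lemma. □

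**Proof of Proposition 5.2.** Take $g_j=G(\cdot;T)$ for all $j$, so that each score equals its expectation. Then (4) and (6), which do not use the bound $M$, give $G(R;T)\ge c\,G(O;T)$ for every $O\in\mathcal I_k$. Since $F(T)\ge G(R;T)-\tau$, the set $T$ is $(c,\tau)$-stable. Apply Theorem 4.1 with $\Delta_{\mathcal I_k}\le2k$. □

### B.2 THE MAIN THEOREM

**Proof of Theorem 5.3.** Let $q_t:=G(R_t;T_t)-F(T_t)$. At each executed iteration, consider the statements

$$\text{(i)}\ \ |\widehat q_t-q_t|\le\varepsilon_N,\qquad\qquad\text{(ii)}\ \ G(R_t;T_t)\ge c\,G(S^*;T_t)-\eta_{\rm gr}.$$

Given the history before step 2, (i) fails with probability at most $2\exp(-N\varepsilon_N^2/(2M^2))=\delta_{\rm cert}/K$, by (1) applied to both tails. Given the history before step 1, (ii) fails with probability at most $\delta_{\rm gr}/K$, by Lemma 5.1 with $O=S^*$. There are at most $K$ iterations. Hence (i) holds throughout except with probability at most $\delta_{\rm cert}$, and (ii) holds throughout except with probability at most $\delta_{\rm gr}$.

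(a) At an acceptance, (i) gives $q_t>C_t+\tau$. Therefore

$$F(T_{t+1})\ge G(R_t;T_t)-C_t=F(T_t)+q_t-C_t>F(T_t)+\tau.$$

(b) At a rejection, (i) gives $q_t\le C_t+\tau+2\varepsilon_N$. By (ii) and (2),

$$F(T_t)=G(R_t;T_t)-q_t\ge c\,(\mathrm{OPT}-\rho\Delta_{\mathcal I_k})-\eta_{\rm gr}-q_t\ge c\,\mathrm{OPT}-\Gamma_t.\qquad\square$$
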